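# Nonconvex Proximal Splitting under Moreau-Yosida Regularization without Optimality Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the splitting schemes of Laude, Wu and Cremers for minimizing $e_\lambda f(Au-b)+g(u)$. Their limit points are known to be critical for this problem under prox-regularity, or under piecewise convexity and further qualifications. We treat arbitrary lower semicontinuous $f$ and $g$. For all $\lambda$ outside a countable set that depends only on $f$, every limit point of the unmodified proximal penalty method is critical. For all $(b,\lambda)$ outside countably many Lipschitz hypersurfaces, every limit point is stationary for the objective itself. Both results follow from an exact formula for the limiting subdifferential, which holds at every point and requires no regularity or definability. Under a generic linear tilt we also obtain directional stationarity, and local minimality for piecewise convex data. The results extend to the primal-dual scheme with a periodic reset. Examples show that the reset and the exceptional sets are necessary.

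## 1 Introduction

This paper concerns the regularized composite problem

$$\underset{u\in\mathbb R^n}{\text{minimize}}\quad F(u):=e_\lambda f(Au-b)+g(u)-\langle c,u\rangle, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and the functions $f$, $g$ are proper and lower semicontinuous (lsc). With $b=0$ and $c=0$ this is the model of Laude, Wu and Cremers [12]. We display $b$ and $c$ because some of our statements are generic in them.

**Definition 1 (Moreau envelope and proximal mapping).** For $\lambda>0$, let $e_\lambda f(v)$ be the infimum of $f(z)+\frac1{2\lambda}\|z-v\|^2$ over $z$, and let $P_\lambda f(v)$ be the set of minimizers. The threshold $\lambda_f$ is the supremum of all $\lambda$ with $e_\lambda f\not\equiv-\infty$.

We assume $0<\lambda<\lambda_f$ throughout. If $f$ is bounded below, then $\lambda_f=\infty$.

Both $e_\lambda f$ and $g$ may be nonsmooth and nonconvex, so several notions of stationarity must be distinguished. Let $\partial$ denote the limiting subdifferential. For $u\in\operatorname{dom}g$ and $v=Au-b$, consider:

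- **(S1)** $y\in\partial e_\lambda f(v)$ and $c-A^\top y\in\partial g(u)$ for some multiplier $y$.
- **(S2)** $0\in\partial F(u)$.
- **(S3)** $F(u')\ge F(u)-\frac\kappa2\|u'-u\|^2$ for some $\kappa\ge0$ and all $u'$.

Here (S3) implies (S2), and (S2) implies (S1). Condition (S1) is the criticality of [12]. Condition (S3) rules out first-order descent directions, so it implies directional stationarity.

The schemes of [12] act on a lifted problem, and the difficulty is to transfer stationarity back to (1). This is done in [12, Theorem 2] when $f$ is prox-regular at the limit and $\lambda$ is below a bound that depends on that limit. For a prescribed $\lambda$, Theorems 3 and 4 of [12] give (S1) when $f$ is piecewise convex and a linear independence qualification (LICQ) holds at the limit. Theorem 3 there also needs an active-set condition. The sequel [13] obtains (S2), also for nonquadratic kernels, again under prox-regularity and for sufficiently small $\lambda$.

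Recent analyses of fully nonsmooth splitting assume Clarke regularity [1] or uniform prox-regularity [15]. A Moreau envelope has neither property at a kink. Other work reaches directional stationarity by changing the algorithm, for example by exploring nearly active pieces or adding random trial steps [16, 9, 14, 10]. Those results have no exceptional data, but they concern differences of convex functions or locally Lipschitz objectives on convex sets. They do not cover $g=\|\cdot\|_0$ or a rank constraint. The generic analysis of composite problems in [7] perturbs both $b$ and $c$ and assumes semi-algebraic data.

We make no structural assumption on $f$ or $g$. Our main result is Theorem 3, and the contributions are as follows.

- In Sections 2 and 3 we add a periodic reset to the primal-dual scheme, which removes the need for the active-set condition. Period one gives the unmodified proximal penalty method of [12].
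- In Section 4.1 we prove that the standard upper estimate of $\partial F(u)$ is an equality at every $u$, unless $(b,\lambda)$ lies on one of countably many Lipschitz hypersurfaces. In particular, $\partial e_\lambda f=(I-P_\lambda f)/\lambda$ for all but countably many $\lambda$. To our knowledge, only the inclusions were known in this generality; see [18, Example 10.32] and [4].
- In Section 4.2 we show that all limit points satisfy (S1) for all but countably many $\lambda$, whatever $A,b,c,g$ are. They satisfy (S2) for $(b,\lambda)$ off the hypersurfaces. They satisfy (S3) for all but countably many $\lambda$ and almost every $(b,c)$.
- In Section 4.3 we treat piecewise convex $f$ and $g$. For every $\lambda$ and almost every $(b,c)$, all limit points are local minimizers.
- In Section 5 we show that the reset and the exceptions in $\lambda$, $b$ and $c$ cannot be dropped.

## 2 A Multiblock Primal-Dual Method with Resets

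### 2.1 Derivation

Define the quadratic penalty and the residual

$$Q(u,z):=f(z)+g(u)-\langle c,u\rangle+\tfrac1{2\lambda}\|Au-b-z\|^2,\qquad r(u,z,y):=Au-b-z-\lambda y.$$

For $u\in\operatorname{dom}g$ we have $F(u)\le Q(u,z)$, with equality exactly when $z\in P_\lambda f(Au-b)$. The primal-dual scheme of [12] evaluates only $P_{1/\rho}f$ with $1/\rho<\lambda$, so this equality can fail at its limit points. We therefore restore it every $N$ iterations.

**Algorithm 1 (primal-dual scheme with resets).** Choose $\rho,\sigma>0$ with $\rho\lambda>1$ and $\sigma\rho\|A\|^2<1$, a period $N\in\{1,2,\dots,\infty\}$, and $(u^1,z^1,y^1)\in\operatorname{dom}g\times\operatorname{dom}f\times\mathbb R^m$. For $t=1,2,\dots$, put $r^t=r(u^t,z^t,y^t)$ and compute

$$\begin{aligned}
u^{t+1}&\in P_\sigma g\big(u^t+\sigma c-\sigma A^\top(y^t+\rho r^t)\big),\\
\hat z^{t+1}&\in P_{1/\rho}f\big(Au^{t+1}-b+(1/\rho-\lambda)y^t\big),\\
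\hat y^{t+1}&=\tfrac1{1+\rho\lambda}\big(y^t+\rho(Au^{t+1}-b-\hat z^{t+1})\big).
\end{aligned}$$

If $N$ is finite and divides $t$, perform the *reset*

$$z^{t+1}\in P_\lambda f(Au^{t+1}-b),\qquad y^{t+1}=(Au^{t+1}-b-z^{t+1})/\lambda.$$

Otherwise set $(z^{t+1},y^{t+1})=(\hat z^{t+1},\hat y^{t+1})$.

A *run* is any infinite sequence obeying these rules, with arbitrary choices from the proximal sets. For $N=\infty$ this is Algorithm 1 of [12].

### 2.2 The Proximal Penalty Method as a Special Case

Let $N=1$ and $r^1=0$. Then $r^t=0$ for all $t$, and the hatted variables need not be computed. The iteration becomes Algorithm 2 of [12]:

$$u^{t+1}\in P_\sigma g\big(u^t+\sigma c-\tfrac\sigma\lambda A^\top(Au^t-b-z^t)\big),\qquad z^{t+1}\in P_\lambda f(Au^{t+1}-b). \tag{2}$$

Every $\sigma$ with $\sigma\|A\|^2<\lambda$ is admissible for some $\rho>1/\lambda$. Hence our results for finite $N$ apply to (2) on its full range of step sizes.

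## 3 Convergence Analysis

We use the Lyapunov function of [12], whose analysis builds on [11]. It can be written as

$$\mathfrak Q(u,z,y):=Q(u,z)+\theta\|r(u,z,y)\|^2,\qquad \theta:=\frac{\rho\lambda-1}{2\lambda}>0.$$

Let $\mathfrak Q^t$ be its value at $(u^t,z^t,y^t)$. Let $\hat{\mathfrak Q}^t$ and $\hat r^t$ be the values of $\mathfrak Q$ and $r$ at $(u^t,\hat z^t,\hat y^t)$. The next two lemmas adapt [12, Lemmas 1 and 2] to resets and are proved in the appendix.

**Lemma 1.** *With $\alpha:=\frac12(1/\sigma-\rho\|A\|^2)>0$, every run satisfies*

$$\mathfrak Q^{t+1}\le\hat{\mathfrak Q}^{t+1}\le\mathfrak Q^t-\alpha\|u^{t+1}-u^t\|^2-3\theta\|\hat r^{t+1}\|^2.$$

*After a reset, $\mathfrak Q^{t+1}=F(u^{t+1})$.*

**Lemma 2.** *If $Q$ is coercive, every run is bounded. Along any bounded run, $\mathfrak Q^t$ and $\hat{\mathfrak Q}^t$ have a common finite limit $\mathfrak Q^*$, and the sequences $u^{t+1}-u^t$, $\hat z^{t+1}-z^t$, $r^t$ and $\hat r^t$ tend to zero.*

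**Definition 2 (subgradients).** Let $h$ be proper and lsc, and let $x\in\operatorname{dom}h$.

1. We write $s\in\hat\partial h(x)$ if $h(x')\ge h(x)+\langle s,x'-x\rangle+o(\|x'-x\|)$.
2. We write $s\in\partial h(x)$ if there are $s_k\in\hat\partial h(x_k)$ with $(x_k,s_k,h(x_k))\to(x,s,h(x))$.
3. For $\mu>0$, we write $(x,s)\in\Gamma_\mu(h)$ if

$$h(x')\ge h(x)+\langle s,x'-x\rangle-\tfrac1{2\mu}\|x'-x\|^2\quad\text{for all }x'. \tag{3}$$

The set $\Gamma_\mu(h)$ is the graph of the level proximal subdifferential [20]. It shrinks as $\mu$ grows. Condition (3) is equivalent to $x\in P_\mu h(x+\mu s)$, and it implies $s\in\partial h(x)$.

We need the following closedness property.

**(C)** *If $(x_k,s_k)\in\Gamma_\mu(h)$, $x_k\to x$ and $(s_k)$ is bounded, then $h(x_k)\to h(x)<\infty$, and $(x,s)\in\Gamma_\mu(h)$ for every cluster point $s$ of $(s_k)$.*

Indeed, (3) with a fixed $x'\in\operatorname{dom}h$ bounds $h(x_k)$ from above, so $h(x)\le\liminf h(x_k)<\infty$. The choice $x'=x$ gives $\limsup h(x_k)\le h(x)$. One can then pass to the limit in (3).

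**Theorem 1.** *Let $(u^*,z^*,y^*)$ be a limit point of a bounded run, and let $v^*:=Au^*-b$. Then*

$$v^*=z^*+\lambda y^*,\qquad (u^*,\,c-A^\top y^*)\in\Gamma_\sigma(g). \tag{4}$$

*If $N<\infty$, then also*

$$z^*\in P_\lambda f(v^*). \tag{5}$$

*Proof.* The updates say that $(u^{t+1},p^t)\in\Gamma_\sigma(g)$ and $(\hat z^{t+1},q^t)\in\Gamma_{1/\rho}(f)$ for the bounded sequences

$$p^t:=\tfrac1\sigma(u^t-u^{t+1})+c-A^\top(y^t+\rho r^t),\qquad q^t:=y^t+\rho(1+\rho\lambda)\hat r^{t+1}.$$

Let the iterates converge to $(u^*,z^*,y^*)$ along indices $t_j$. By Lemma 2, $r(u^*,z^*,y^*)=0$ and $(u^{t_j+1},\hat z^{t_j+1},p^{t_j})\to(u^*,z^*,c-A^\top y^*)$. Property (C) gives (4) and

$$\mathfrak Q^*=\lim_j\hat{\mathfrak Q}^{t_j+1}=Q(u^*,z^*).$$

If $N<\infty$, choose $k_j\in\{t_j+1,\dots,t_j+N\}$ such that iterate $k_j$ comes from a reset. Lemma 2 gives $u^{k_j}\to u^*$, and (C) gives $g(u^{k_j})\to g(u^*)$. Since $e_\lambda f$ is continuous, Lemma 1 yields $\mathfrak Q^*=\lim_jF(u^{k_j})=F(u^*)$. Hence $F(u^*)=Q(u^*,z^*)$, which is (5). ∎

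## 4 Optimality without Qualifications

We now determine when (4) and (5) imply stationarity for (1). We use four facts from [18].

- **(F1)** The set $P_\lambda f(v)$ is nonempty and compact. If $v_k\to v$ and $z_k\in P_\lambda f(v_k)$, then $(z_k)$ is bounded and its cluster points lie in $P_\lambda f(v)$ (Theorem 1.25).
- **(F2)** The function $e_\lambda f$ is locally Lipschitz, $\emptyset\ne\partial e_\lambda f(v)\subset(v-P_\lambda f(v))/\lambda$, and $\partial(-e_\lambda f)(v)=(\operatorname{conv}P_\lambda f(v)-v)/\lambda$ (Example 10.32 and Theorem 9.13).
- **(F3)** If $\psi$ is locally Lipschitz and $h$ is proper, lsc and finite at $u$, then $\partial\big(h+\psi(A\cdot-b)\big)(u)\subset\partial h(u)+A^\top\partial\psi(Au-b)$ (Theorem 10.6 and Exercise 10.10).
- **(F4)** If $s_k\in\partial h(x_k)$ and $(x_k,s_k,h(x_k))\to(x,s,h(x))$ with $h(x)$ finite, then $s\in\partial h(x)$ (Proposition 8.7).

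Adding two instances of (3) also gives

$$\big\langle x-x',\,(x+\mu s)-(x'+\mu s')\big\rangle\ge0\quad\text{for }(x,s),(x',s')\in\Gamma_\mu(h). \tag{6}$$

### 4.1 Exact Subgradient Formulas

Our goal is the identity

$$\partial F(u)=\partial g(u)-c+\tfrac1\lambda A^\top\big(v-P_\lambda f(v)\big),\qquad v=Au-b. \tag{7}$$

The inclusion "$\subset$" always holds, by (F2) and (F3). Theorem 1 places zero in the right-hand side, so we need the opposite inclusion.

We first show that any proximal point can be singled out by an open cone of perturbations of $(v,\lambda)$. Call $z\in S$ *exposed* in $S$ if it is the unique maximizer over $S$ of $\langle d,\cdot\rangle$ for some unit vector $d$.

**Lemma 3.** *Let $z\in P_\lambda f(v)$ and $y=(v-z)/\lambda$.*

1. *If $0<\tau<\lambda$, $h\in\mathbb R^m$ and $z'\in P_{\lambda-\tau}f(v+h)$, then $\|z'-z\|\le2\lambda\|h+\tau y\|/\tau$.*
2. *Suppose $d$ exposes $z$ in $P_\lambda f(v)$. For each open set $O\ni z$ there is $\eta>0$ such that $P_\lambda f(v+h)\subset O$ whenever $0<\|h\|<\eta$ and $\big\|h/\|h\|-d\big\|<\eta$. Moreover, $y\in\partial e_\lambda f(v)$.*

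Both parts have classical origins. The first quantifies the uniqueness of minimizers along a characteristic of the Hopf-Lax formula [3]. The second follows the exposed-point argument in [17, Theorem 25.6].

*Proof.* (1) Put $\lambda'=\lambda-\tau$, $w=z'-z$ and $e=h+\tau y$, so that $v+h=z+\lambda'y+e$. Comparing $z'$ with $z$ in the problem that defines $z'$ gives

$$f(z')\le f(z)+\langle y,w\rangle+\tfrac1{\lambda'}\langle e,w\rangle-\tfrac1{2\lambda'}\|w\|^2.$$

Since $(z,y)\in\Gamma_\lambda(f)$, we also have $f(z')\ge f(z)+\langle y,w\rangle-\frac1{2\lambda}\|w\|^2$. Together these yield $\frac{\tau}{2\lambda}\|w\|^2\le\langle e,w\rangle$, which proves the bound.

(2) If no such $\eta$ exists, there are $h_k\to0$ with $h_k/\|h_k\|\to d$ and points $z_k\in P_\lambda f(v+h_k)\setminus O$. By (6), $\langle z_k-z,h_k\rangle\ge0$. By (F1), a cluster point $z'$ of $(z_k)$ lies in $P_\lambda f(v)\setminus O$ and satisfies $\langle z'-z,d\rangle\ge0$. This contradicts exposedness.

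Finally, choose $y_k\in\partial e_\lambda f(v+d/k)$. By (F2) and what we just proved, $y_k\to y$. Now apply (F4). ∎

**Definition 3 (thin set).** A subset of $\mathbb R^\ell$ is *thin* if it is covered by countably many Lipschitz hypersurfaces, that is, graphs of real-valued Lipschitz functions over hyperplanes.

Thin sets are Lebesgue null and meagre, and have Hausdorff dimension at most $\ell-1$. If $\Sigma\subset\mathbb R^m\times\mathbb R$ is thin, then

$$\{b:(b,\lambda)\in\Sigma\}\text{ is null in }\mathbb R^m\text{ for all but countably many }\lambda. \tag{8}$$

This holds because the covering hypersurfaces form a Borel set of $\sigma$-finite $m$-dimensional Hausdorff measure, and its slices are disjoint.

The following criterion is classical [19, Chapter IX]. We include its short proof.

**Lemma 4.** *Let $B\subset\mathbb R^\ell$. Suppose that each $x\in B$ admits a nonempty open cone $K$ and a radius $\delta>0$ such that $x+h\notin B$ for all $h\in K$ with $0<\|h\|<\delta$. Then $B$ is thin.*

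*Proof.* After shrinking, we may take $\delta$ rational and $K=\{h:\langle h,e\rangle>\gamma\|h\|\}$, with $\gamma\in(0,1)$ rational and $e$ in a fixed countable dense set of unit vectors. Split $B$ according to $(e,\gamma,\delta)$, and split each class into countably many pieces of diameter less than $\delta$. Any two points in one piece satisfy $|\langle x-x',e\rangle|\le\gamma\|x-x'\|$. The piece is therefore the graph of a Lipschitz function on a subset of $e^\perp$. This function has a Lipschitz extension to $e^\perp$. ∎

**Theorem 2.** *Fix $f$, $g$ and $A$.*

1. *There is a thin set $\Sigma\subset\mathbb R^m\times(0,\lambda_f)$ such that, for $(b,\lambda)\notin\Sigma$, identity (7) holds for all $c$ and all $u\in\operatorname{dom}g$.*
2. *Fix also $\lambda$, and suppose that every point of every set $P_\lambda f(v)$ is exposed in that set. Then the same conclusion holds for $b$ outside a thin subset of $\mathbb R^m$.*

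*If instead $b$ is fixed and $A\in\mathbb R^{m\times n}$ is the parameter, both statements hold at all $u\in\operatorname{dom}g\setminus\{0\}$, with thin exceptional sets of pairs $(A,\lambda)$ and of matrices $A$, respectively.*

*Proof.* (1) We may take $c=0$. Let $W\subset\mathbb R^{2n+1}$ and $O\subset\mathbb R^m$ be open balls with rational centers and radii. Put

$$U_W:=\{u\in\operatorname{dom}g:(u,p,g(u))\in W\text{ for some }p\in\partial g(u)\}.$$

Let $B_{W,O}$ be the set of pairs $(b,\lambda)$ such that

$$P_\lambda f(Au-b)\cap O\ne\emptyset\ \text{ for some }u\in U_W,\qquad P_\lambda f(Au-b)\subset O\ \text{ for no }u\in U_W.$$

Define $\Sigma$ as the union of these countably many sets.

*Each $B_{W,O}$ is thin.* Let $(b,\lambda)\in B_{W,O}$. Choose $u\in U_W$ and $z\in P_\lambda f(Au-b)\cap O$, and put $y=(Au-b-z)/\lambda$. Take $\varepsilon>0$ such that $O$ contains the open $\varepsilon$-ball about $z$. The set

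$$K:=\{(\beta,-\tau):\tau>0,\ 2\lambda\|\tau y-\beta\|<\varepsilon\tau\}$$

is a nonempty open cone. If $(\beta,-\tau)\in K$ and $\tau<\lambda$, Lemma 3(1) gives $P_{\lambda-\tau}f(Au-b-\beta)\subset O$. Since $U_W$ does not depend on the parameters, $(b+\beta,\lambda-\tau)\notin B_{W,O}$. So Lemma 4 applies.

*Identity (7) holds off $\Sigma$.* Let $(b,\lambda)\notin\Sigma$, $p\in\partial g(u)$, $v=Au-b$ and $z\in P_\lambda f(v)$. Choose rational balls $W_k\ni(u,p,g(u))$ and $O_k\ni z$ with diameters tending to zero. The first condition defining $B_{W_k,O_k}$ holds, so the second fails. Thus there are $u_k$ and $p_k\in\partial g(u_k)$ such that, with $v_k=Au_k-b$,

$$(u_k,p_k,g(u_k))\in W_k,\qquad P_\lambda f(v_k)\subset O_k.$$

Apply (F3) and (F2) to the decomposition $g=F+(-e_\lambda f)(A\cdot-b)$. This gives points $z_k\in\operatorname{conv}P_\lambda f(v_k)\subset O_k$ with

$$p_k+\tfrac1\lambda A^\top(v_k-z_k)\in\partial F(u_k).$$

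We have $(u_k,p_k,z_k)\to(u,p,z)$ and $F(u_k)\to F(u)$. By (F4), $p+\frac1\lambda A^\top(v-z)\in\partial F(u)$, which is the missing inclusion.

(2) Keep $\lambda$ fixed and regard $B_{W,O}$ as a set of vectors $b$. Lemma 3(2), with $h=-\beta$, supplies the cone required by Lemma 4. The rest of the proof is unchanged.

If $A$ is the parameter, replace $U_W$ by $U_W\setminus\{0\}$. A perturbation $H$ of $A$ moves $Au-b$ by $Hu$, which takes the place of $-\beta$. For $u\ne0$ the linear map $H\mapsto Hu$ is onto. The resulting cones of perturbations are therefore again open and nonempty, and the same proof applies. ∎

**Corollary 1.** *The set*

$$E(f):=\big\{\lambda\in(0,\lambda_f):\ \partial e_\lambda f(v)\ne(v-P_\lambda f(v))/\lambda\ \text{ for some }v\big\}$$

*is countable. It is finite if $f$ is semi-algebraic or, more generally, definable in an o-minimal structure on the real field.*

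*Proof.* Apply Theorem 2(1) with $A=I$ and $g=0$. If $\lambda\in E(f)$, then for every $b$ identity (7) fails at some $u$. Hence $\mathbb R^m\times\{\lambda\}\subset\Sigma$, and (8) gives countability. If $f$ is definable, then so is $E(f)$, since it is described by a first-order formula. A countable definable subset of $\mathbb R$ is finite. ∎

### 4.2 Lower Semicontinuous Functions

For (S3) we need to exclude limit points at which the proximal problem has a tie or is about to acquire one. We measure such points with Minty's parametrization, which is used for genericity arguments in [8, 7].

For $(x,s),(x',s')\in\Gamma_\mu(h)$, put $a=x-x'$ and $e=\mu(s-s')$. Inequality (6) says $\langle a,a+e\rangle\ge0$. Moreover,

$$\|2a+e\|^2=\|e\|^2+4\langle a,a+e\rangle=\|a\|^2+2\langle a,a+e\rangle+\|a+e\|^2.$$

Hence, on $\Gamma_\mu(h)$, the pair $(x,s)$ is a Lipschitz function of $2x+\mu s$. Call $Z\subset\Gamma_\lambda(f)$ *negligible* if $\{2z+\lambda y:(z,y)\in Z\}$ is null in $\mathbb R^m$.

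**Lemma 5.**

1. *Let $Z\subset\Gamma_\lambda(f)$ be negligible. For almost every $(b,c)$, no triple satisfying (4) for some $\sigma>0$ has $(z^*,y^*)\in Z$.*
2. *The set $Z_\lambda:=\Gamma_\lambda(f)\setminus\bigcup_{\mu>\lambda}\Gamma_\mu(f)$ is negligible for all $\lambda$ outside a countable set $E'(f)$.*

The counting argument for part 2 resembles the treatment of exceptional times for Hamilton-Jacobi equations in [2].

*Proof.* (1) It suffices to treat $\sigma=1/k$ for each $k\in\mathbb N$. With $p^*=c-A^\top y^*$, condition (4) gives

$$(b,c)=(Au^*-z^*-\lambda y^*,\ p^*+A^\top y^*).$$

This is a Lipschitz function of $(2z^*+\lambda y^*,\,2u^*+\sigma p^*)$. For $(z^*,y^*)\in Z$, the latter ranges over a null subset of $\mathbb R^{m+n}$. Its Lipschitz image in $\mathbb R^{m+n}$ is null.

(2) Fix a rational $\nu>0$. The map $(z,y)\mapsto2z+\nu y$ is injective on $\Gamma_\nu(f)$. It sends each closed set $\Gamma_\mu(f)$, $\mu\ge\nu$, to a $\sigma$-compact set. The union defining $Z_\lambda$ can be restricted to rational $\mu$. So the images of the sets $Z_\lambda$, $\lambda>\nu$, are pairwise disjoint Borel subsets of $\mathbb R^m$, and all but countably many of them are null. Whenever the image is null, $Z_\lambda$ is negligible, because $2z+\lambda y$ is a Lipschitz function of $2z+\nu y$. Now collect the exceptions over all rational $\nu$. ∎

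**Theorem 3 (main result).** *Let $f$ and $g$ be proper and lsc, and let $0<\lambda<\lambda_f$. Let $(u^*,z^*,y^*)$ be any limit point of any bounded run of Algorithm 1 with $N<\infty$, for instance of the proximal penalty method (2). Put $v^*=Au^*-b$.*

1. *If $\lambda$ lies outside the countable set $E(f)$, then $u^*$ satisfies (S1) with multiplier $y^*$. The same holds for every $\lambda$ if $z^*$ is exposed in $P_\lambda f(v^*)$.*
2. *If $(b,\lambda)$ lies outside the thin set $\Sigma$, which depends only on $(f,g,A)$, then $0\in\partial F(u^*)$.*
3. *If $\lambda$ lies outside the countable set $E'(f)$, and $(b,c)$ lies outside a null set that depends only on $(f,g,A,\lambda)$, then $e_\lambda f$ is differentiable at $v^*$ with gradient $y^*$, and $u^*$ satisfies (S3).*
4. *If each reset selects a point of $P_\lambda f(Au^{t+1}-b)$ farthest from $Au^{t+1}-b$, then $u^*$ satisfies (S1) with no exceptions in $\lambda$, $b$ or $c$.*

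*Proof.* Theorem 1 gives $c-A^\top y^*\in\partial g(u^*)$ and $y^*\in(v^*-P_\lambda f(v^*))/\lambda$. Statement 1 now follows from Corollary 1 and Lemma 3(2). Statement 2 follows from Theorem 2(1).

(3) By Lemma 5, for almost every $(b,c)$ every such limit point has $(z^*,y^*)\in\Gamma_\mu(f)$ for some $\mu>\lambda$. Since $e_\lambda f(v^*)=f(z^*)+\frac\lambda2\|y^*\|^2$, we obtain for all $w,h\in\mathbb R^m$

$$\begin{aligned}
f(z^*+w)+\frac{\|z^*+w-v^*-h\|^2}{2\lambda}
&\ge e_\lambda f(v^*)+\langle y^*,h\rangle+\frac{\|w-h\|^2}{2\lambda}-\frac{\|w\|^2}{2\mu}\\
&\ge e_\lambda f(v^*)+\langle y^*,h\rangle-\frac{\|h\|^2}{2(\mu-\lambda)}.
\end{aligned}$$

The last step is the Cauchy-Schwarz inequality. Minimizing the left-hand side over $w$ bounds $e_\lambda f(v^*+h)$ from below, and evaluating it at $w=0$ bounds it from above:

$$-\frac{\|h\|^2}{2(\mu-\lambda)}\le e_\lambda f(v^*+h)-e_\lambda f(v^*)-\langle y^*,h\rangle\le\frac{\|h\|^2}{2\lambda}.$$

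This proves differentiability. Take $h=A(u'-u^*)$ in the lower bound, and add inequality (3) for $g$ as supplied by (4). The linear terms cancel, and (S3) follows with $\kappa=1/\sigma+\|A\|^2/(\mu-\lambda)$.

(4) Let $z$ be a point of a set farthest from $v$. Every other point $z'$ of that set satisfies

$$2\langle z-v,z'-z\rangle=\|z'-v\|^2-\|z-v\|^2-\|z'-z\|^2<0,$$

so $z$ is exposed. By Lemma 3(2), the iterates $k_j$ from the proof of Theorem 1 satisfy $y^{k_j}\in\partial e_\lambda f(Au^{k_j}-b)$. A subsequence of these iterates converges to some $(u^*,\bar z,\bar y)$. Then $\bar y\in\partial e_\lambda f(v^*)$ by (F4), and $c-A^\top\bar y\in\partial g(u^*)$ by Theorem 1. ∎

**Remark 1.** The exceptional sets do not depend on the step sizes, the initialization or the limit point. This removes the circular dependence between $\lambda$ and the step size pointed out in [12, Remark 2].

**Remark 2.** Statements 1-3 use only (4) and (5). They therefore also hold for $N=\infty$ at every limit point that satisfies (5).

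### 4.3 Piecewise Convex Functions

As in [12], call $f$ *piecewise convex* if $f=\min_if_i$ for finitely many proper, convex, lsc functions $f_i$. Then $\lambda_f=\infty$. If $z\in P_\lambda f(v)$ and $f_i(z)=f(z)$, then $e_\lambda f_i(v)=e_\lambda f(v)$ and

$$z=P_\lambda f_i(v)=v-\lambda\nabla e_\lambda f_i(v). \tag{9}$$

The LICQ of [12] says that the gradients of the active envelopes at $v^*$ are affinely independent. By (9), all points of $P_\lambda f(v^*)$ are then exposed. So Theorem 3(1) contains the criticality statement of [12, Theorem 4].

For $N=\infty$, the proof of [12, Theorem 3] provides an index $i$ with $f_i(z^*)=f(z^*)$ and $z^*=P_\lambda f_i(v^*)$. The active-set condition gives $e_\lambda f_i(v^*)=e_\lambda f(v^*)$, and hence (5). By Remark 2, that theorem is contained in ours too.

Both losses in the experiments of [12] are separable, with at most two convex pieces per coordinate. Each $P_\lambda f(v)$ is then the vertex set of a box. LICQ fails as soon as two coordinates have two proximal points each, whereas Theorem 2(2) applies for every $\lambda$.

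If $g$ is piecewise convex as well, a stronger conclusion holds.

**Theorem 4.** *Let $f$ and $g=\min_jg_j$ be piecewise convex, and fix any $\lambda>0$ and $A$.*

1. *For almost every $(b,c)$, at every limit point of every bounded run with $N<\infty$, the vector $u^*$ is a local minimizer of $F$. If all $g_j$ are strongly convex, this holds for every $c$ and almost every $b$.*
2. *For all $(b,c)$, the whole sequence $(u^t)$ converges along every bounded run of (2).*

*Proof.* (1) Let $D$ be the set of points $v$ at which $P_\lambda f(v)$ is not a singleton. Each $z\in P_\lambda f(v)$ gives a smooth majorant of $e_\lambda f$ that touches it at $v$ with gradient $(v-z)/\lambda$. So $e_\lambda f$ is not differentiable on $D$, and $D$ is null by Rademacher's theorem.

Put $Z=\{(z,y)\in\Gamma_\lambda(f):z+\lambda y\in D\}$. By (9), the vectors $2z+\lambda y$ with $(z,y)\in Z$ lie in $\bigcup_i(I+P_\lambda f_i)(D)$. This set is null, so $Z$ is negligible. By Lemma 5(1), for almost every $(b,c)$ all limit points satisfy

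$$P_\lambda f(v^*)=\{z^*\}. \tag{10}$$

Now let $h=\min_ih_i$ be piecewise convex and $(x,s)\in\Gamma_\mu(h)$. Every piece active at $x$ satisfies (3), so $s\in\partial h_i(x)$ by convexity. By lower semicontinuity, every inactive piece exceeds $h(x)+\langle s,\cdot-x\rangle$ near $x$. Hence $h\ge h(x)+\langle s,\cdot-x\rangle$ near $x$.

Apply this to $f$ at $(z^*,y^*)$ and to $g$ at $(u^*,c-A^\top y^*)$. Bound the convex coupling term of $Q$ from below by its linearization at $(u^*,z^*)$. The linear terms cancel, so $(u^*,z^*)$ is a local minimizer of $Q$. For $u$ near $u^*$, every $z\in P_\lambda f(Au-b)$ is near $z^*$, by (F1) and (10). Therefore

$$F(u)=Q(u,z)\ge Q(u^*,z^*)=F(u^*).$$

If the $g_j$ are strongly convex, their conjugates $g_j^*$ have Lipschitz gradients, and for some $j$

$$b=A\nabla g_j^*(c-A^\top y^*)-z^*-\lambda y^*.$$

For fixed $c$ and $j$, this is a Lipschitz function of $2z^*+\lambda y^*$. So (10) can fail only for a null set of vectors $b$.

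(2) We use a Fejér argument of the kind developed for min-convex functions in [6]. By (9) and its analogue for $g$, each step with $t\ge2$ applies one of the finitely many maps

$$T_{ij}(u)=P_\sigma g_j\big(u+\sigma c-\sigma A^\top\nabla e_\lambda f_i(Au-b)\big).$$

These are forward-backward maps of convex problems, and they are nonexpansive because $\sigma\|A\|^2<\lambda$ [5].

Let $u^*$ be a limit point. Choose $\varepsilon>0$ such that each $T_{ij}$ not fixing $u^*$ moves every point within distance $\varepsilon$ of $u^*$ by at least $\varepsilon$. Eventually all steps are shorter than $\varepsilon$, and some later iterate lies within $\varepsilon$ of $u^*$. By induction, from then on only maps fixing $u^*$ are used, and $\|u^t-u^*\|$ is nonincreasing. Hence $u^t\to u^*$. ∎

## 5 Sharpness Examples

In each example $A=I$, the penalty $Q$ is coercive, and the run is constant. A triple gives a constant run for every $N$ if it satisfies (4) and (5). For $N=\infty$, condition (4) together with $(z,y)\in\Gamma_{1/\rho}(f)$ suffices. We write $\iota_S$ for the indicator function of a set $S$.

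### 5.1 Exceptional Regularization Parameters

The set $E(f)$ is exactly the set of parameters at which (S1) can fail. Let $\lambda\in E(f)$, and choose $\bar z\in P_\lambda f(\bar v)$ with $\bar y:=(\bar v-\bar z)/\lambda\notin\partial e_\lambda f(\bar v)$. Take $b=c=0$ and

$$g(u)=-\langle\bar y,u\rangle+\tfrac\kappa2\|u-\bar v\|^2,\qquad\kappa>0,\quad\lambda+1/\kappa<\lambda_f.$$

Then $(\bar v,\bar z,\bar y)$ is a constant run. The only multiplier compatible with $g$ is $\bar y$, so (S1) fails.

Moreover, $E(f)$ can contain any sequence $\lambda_1,\lambda_2,\dots$ of positive numbers. On $\mathbb R$, put $f(3k\pm1)=0$ and $f(3k)=1/(2\lambda_k)$ for $k\ge1$, and $f=\infty$ elsewhere. Then $3k\in P_{\lambda_k}f(3k)$, while

$$e_{\lambda_k}f(v)=\frac{(1-|v-3k|)^2}{2\lambda_k}\quad\text{for }v\text{ near }3k.$$

Thus $0\notin\partial e_{\lambda_k}f(3k)=\{\pm1/\lambda_k\}$, and $\lambda_k\in E(f)$.

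### 5.2 Exceptional Offsets and Tilts

For (S2), the offset $b$ cannot be prescribed. Let $f=\iota_{\{-1,1\}}$, $g=\iota_{[-1,0]}$, $b=0$ and $|c|<1/\lambda$. For every $\lambda$, the triple $(0,1,-1/\lambda)$ is a constant run, but $\partial F(0)=[1/\lambda-c,\infty)$ does not contain zero. So $\Sigma$ must contain $\{0\}\times(0,\infty)$, and its codimension cannot be improved.

For (S3), the tilt $c$ cannot be prescribed. Let $f=\|\cdot\|_0$ on $\mathbb R$, $g=\iota_{[-R,R]}$ and $c=0$. On the open set of parameters with $|b|+\sqrt{2\lambda}<R$, the triple $(b+\sqrt{2\lambda},\sqrt{2\lambda},0)$ is a constant run. Near its first component, $F(u)=\min\{1,(u-b)^2/(2\lambda)\}$, which decreases at first order to the left. So (S3) fails.

### 5.3 Necessity of the Reset

Let $N=\infty$, $f=\iota_{\{-1,1\}}$ and $g(u)=u^2/2$, with any $\lambda>0$ and $\rho>1/\lambda$. For $u\in\mathbb R$ and $y\in(-\rho,-1/\lambda)$, put $b=u-1-\lambda y$ and $c=u+y$. These pairs $(b,c)$ form a nonempty open set.

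Since $1+y/\rho>0$, the triple $(u,1,y)$ is a constant run. However, $v=1+\lambda y<0$, so $\nabla e_\lambda f(v)=y+2/\lambda$. The only multiplier compatible with $g$ is $y$. Without resets, even (S1) therefore fails on an open set of data.

## 6 Conclusion

The proximal penalty method of [12], and the primal-dual scheme with periodic resets, reach stationary points of the regularized problem without prox-regularity, piecewise convexity or a qualification at the limit. Criticality can fail only for countably many $\lambda$, and a tie-breaking rule removes even these exceptions. Stationarity of the objective itself can fail only on a thin set of pairs $(b,\lambda)$. Our proofs use the quadratic kernel. We leave open which of the kernels in [13] admit the same results.

## A Proofs

### A.1 Proof of Lemma 1

With $a=Au-b-z$, the coupling part of $\mathfrak Q$ is $\frac1{2\lambda}\|a\|^2+\theta\|a-\lambda y\|^2$. As a function of $a$, it has gradient $y+\rho(a-\lambda y)$ and Hessian $\rho I$.

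Put $\Delta=u^{t+1}-u^t$. Comparing $u^{t+1}$ with $u^t$ in the proximal problem gives

$$g(u^{t+1})-g(u^t)+\langle A^\top(y^t+\rho r^t)-c,\Delta\rangle\le-\tfrac1{2\sigma}\|\Delta\|^2.$$

The $u$-update changes $\mathfrak Q$ by the left-hand side plus $\frac\rho2\|A\Delta\|^2$. It therefore lowers $\mathfrak Q$ by at least $\alpha\|\Delta\|^2$.

Up to a constant, $\mathfrak Q(u^{t+1},z,y^t)$ equals

$$f(z)+\tfrac\rho2\big\|z-\big(Au^{t+1}-b+(1/\rho-\lambda)y^t\big)\big\|^2.$$

The point $\hat z^{t+1}$ minimizes this function, so the $z$-update does not increase $\mathfrak Q$.

The dual update is equivalent to $\hat y^{t+1}-y^t=\rho\hat r^{t+1}$. Hence

$$r(u^{t+1},\hat z^{t+1},y^t)=(1+\rho\lambda)\hat r^{t+1}. \tag{11}$$

This update therefore lowers $\mathfrak Q$ by $\theta\big((1+\rho\lambda)^2-1\big)\|\hat r^{t+1}\|^2\ge3\theta\|\hat r^{t+1}\|^2$.

Finally, a reset makes the residual zero and minimizes $Q(u^{t+1},\cdot)$. It gives $\mathfrak Q^{t+1}=F(u^{t+1})\le\hat{\mathfrak Q}^{t+1}$. ∎

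### A.2 Proof of Lemma 2

By Lemma 1, $Q(u^t,z^t)+\theta\|r^t\|^2\le\mathfrak Q^1$. If the proper lsc function $Q$ is coercive, it is bounded below and has bounded sublevel sets. Then $u^t$, $z^t$ and $r^t$ are bounded, and so is $y^t$.

Along any bounded run, $Q(u^t,z^t)$ is bounded below by lower semicontinuity. By Lemma 1, the interlacing sequences $\mathfrak Q^t$ and $\hat{\mathfrak Q}^t$ decrease to a common finite limit, and $u^{t+1}-u^t$ and $\hat r^{t+1}$ are square summable. Since $r^{t+1}$ is either $\hat r^{t+1}$ or zero, also $r^t\to0$. By (11),

$$\hat z^{t+1}-z^t=A(u^{t+1}-u^t)+r^t-(1+\rho\lambda)\hat r^{t+1}\to0.\qquad∎$$
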